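\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Xs}{\mathcal{X}_{\mathrm{safe}}}
\newcommand{\pis}{\pi_{\mathrm{safe}}}
\newcommand{\T}{^{\mathrm{T}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A Short Proof of Safety for Learning-based Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{SafeMPC} scheme of Koller, Berkenkamp, Turchetta and Krause learns unknown dynamics with a Gaussian process and, with high probability, never violates its constraints. The proof of this guarantee imports its hardest step, a confidence bound for kernel regression on adaptively collected data. In this paper, we give a short proof of the whole guarantee, including that step. One application of Bessel's inequality bounds the model error at all inputs by a scalar sum, and one-dimensional likelihood ratios control this sum at all times. The proof covers every noise level $\lambda>0$ and gives the originally printed confidence scaling whenever $\lambda^2\ge 1/8$. An example shows that the printed scaling is unsafe for every smaller $\lambda$.
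\end{abstract}

\section{Introduction}

A controller that learns a system while operating it has to act on an inaccurate model. The model predictive control (MPC) scheme \textsc{SafeMPC} of Koller et al.~\cite{koller18} deals with this by always keeping a plan that leads back to a known safe region, with margins supplied by a Gaussian process (GP). Their main result \cite[Theorem~2]{koller18} states that, with probability at least $1-\delta$, no constraint is ever violated.

The argument in \cite{koller18} is brief because it quotes from \cite{berkenkamp17} the fact that the GP confidence intervals hold at all inputs and all times. This fact is the main difficulty, since the controller chooses where to measure on the basis of earlier noise. In this paper we prove the theorem from Bessel's inequality, Ville's maximal inequality and elementary calculus and linear algebra.

\paragraph*{Related Work}
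Later safety proofs for this scheme \cite{koller19,jagdt26} keep its structure: a uniform confidence bound is followed by an argument about backup plans. Such arguments also appear in \cite{wabersich18,bastani19}. Our treatment of the backup plan is a rearrangement of the one in \cite{koller18}, and describing ellipsoids by support functions is standard~\cite{kurzhanski97}.

Several proofs of confidence bounds are known. For bounded noise, \cite{srinivas10} follows \cite{dani08} in tracking the squared error in a posterior norm, and obtains a wider interval from Freedman's inequality. For sub-Gaussian noise, \cite{abbasi12,chowdhury17,whitehouse23} establish self-normalized inequalities for martingales in Hilbert space. The most direct arguments known to us, and the closest to ours, are those of Flynn and Reeb~\cite{flynn24} and Kirschner et al.~\cite{kirschner25}. Both the constant in our Lemma~\ref{lem:conf} and the supermartingale behind it appear in \cite{flynn24}; see also \cite{neiswanger21}. Its product form is the sequential likelihood mixing of \cite{kirschner25}.

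Our deterministic step combines two further known ideas. One is the Golomb--Weinberger interpolation bound~\cite{golomb59} in a space enlarged by noise coordinates, as used for energy-bounded noise in~\cite{lahr25}. The other is the orthogonalization of measurements into innovations~\cite{kailath68}, which underlies the ridge regression identity of~\cite{zhdanov13}.

\paragraph*{Our Contribution}
We observe that these two ideas are a single instance of Bessel's inequality, whose remainder is, up to a log-determinant, twice a log-likelihood ratio. This gives the confidence bound without operators on the function space, multivariate Gaussian integrals or matrix inversion identities. One chain of inequalities then replaces the ellipsoidal calculus, and the theorem follows in a paragraph. Two formulas of \cite{koller18} need correction, and Sec.~\ref{sec:example} shows that the theorem is false without these corrections.

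\section{Problem Statement}

The setting is that of \cite{koller18}. The state $x_t\in\R^{n_x}$ evolves under the input $u_t\in\R^{n_u}$ according to
\begin{equation}\label{eq:system}
x_{t+1}=f(x_t,u_t)=h(x_t,u_t)+g(x_t,u_t),
\end{equation}
where $h$ is known and twice continuously differentiable, and $g$ is fixed but unknown. States and inputs must stay in bounded polytopes $\X$ and $\U$. We view $g$ as a scalar function on $\D=\X\times\U\times\{1,\dots,n_x\}$ by writing $g(z,j)=g_j(z)$ for $z=(x,u)$.

\begin{assumption}\label{ass:rkhs}
The function $g$ lies in the reproducing kernel Hilbert space $\mathcal H_k$ of a continuously differentiable kernel $k$ on $\D$, and $\|g\|_k\le B_g$.
\end{assumption}

The algorithm takes as inputs Lipschitz constants $L_{\nabla h,j}$ of $\nabla h_j$ and $L_g$ of the $g_j$ on $\X\times\U$.\footnote{These exist. For $\nabla h_j$, use compactness. For $g$, we have $|g(a)-g(a')|^2\le B_g^2\,[k(a,a)-2k(a,a')+k(a',a')]$. If $a=(z,j)$ and $a'=(z',j)$, the bracket is a mixed second difference. It is $O(\|z-z'\|_2^2)$ because, by the usual convention, a continuously differentiable kernel has continuous mixed derivatives $\partial_z\partial_{z'}k$.}
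It learns from scalar measurements $y_i=g(a_i)+w_i$ at points $a_i\in\D$. An observed transition provides $n_x$ of them after $h$ is subtracted. The points may depend on the past in any way, and the noise is sub-Gaussian in the standard sense.

\begin{assumption}\label{ass:noise}
There are $\lambda>0$ and a filtration $(\F_i)$ such that $a_i$ is $\F_{i-1}$-measurable, $w_i$ is $\F_i$-measurable, and $\E[e^{\eta w_i}\mid\F_{i-1}]\le e^{\eta^2\lambda^2/2}$ for all $\eta\in\R$.
\end{assumption}

Initial data are part of this sequence. If it is finite, we extend it by measurements that the controller never sees.

\begin{assumption}\label{ass:safe}
A polytope $\Xs\subseteq\X$ and a controller $\pis$ are known such that $\pis(x)\in\U$ and $f(x,\pis(x))\in\Xs$ for all $x\in\Xs$.
\end{assumption}

The property to be proved is the following.

\begin{definition}
For $\delta\in(0,1]$, the closed-loop system is \emph{$\delta$-safe} if
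$\Pr[\,\forall t\ge0:\ u_t\in\U,\ x_{t+1}\in\X\,]\ge1-\delta$.
\end{definition}

\section{Background}

This section fixes notation and states the two inequalities on which the proof rests.

\subsection{Gaussian Processes (GPs)}
After $n$ scalar measurements, the GP mean and variance at $a\in\D$ are
\begin{align}
\mu_n(a)&=k_n(a)\T(K_n+\lambda^2I)^{-1}(y_1,\dots,y_n)\T,\label{eq:mu}\\
\sigma_n^2(a)&=k(a,a)-k_n(a)\T(K_n+\lambda^2I)^{-1}k_n(a),\label{eq:sigma}
\end{align}
with $[K_n]_{ij}=k(a_i,a_j)$ and $[k_n(a)]_i=k(a,a_i)$. For $n=0$ they are $0$ and $k(a,a)$. We write $\mu_n(z)$ for the vector with entries $\mu_n(z,j)$. Independent GPs for the outputs correspond to a kernel that vanishes between different indices $j$. The information capacity is\footnote{By continuity of $k$, restricting to distinct points gives the same supremum. Since \cite{koller18} counts transitions, its $\gamma_n$ is our $\gamma_{n\cdot n_x}$.}
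\begin{equation}\label{eq:gamma}
\gamma_n=\sup_{a_1,\dots,a_n\in\D}\tfrac12\ln\det(I+\lambda^{-2}K_n).
\end{equation}

\subsection{Ellipsoids}
For positive semidefinite $Q$, let $\|v\|_Q=(v\T Qv)^{1/2}$ and
\begin{equation}\label{eq:ell}
E(p,Q)=\{x:\ v\T(x-p)\le\|v\|_Q\ \text{for all }v\}.
\end{equation}
For invertible $Q$ this is the set $(x-p)\T Q^{-1}(x-p)\le1$, by Cauchy--Schwarz and the choice $v=Q^{-1}(x-p)$. The form \eqref{eq:ell} also covers degenerate cases such as $E(p,0)=\{p\}$.

\subsection{Two Classical Inequalities}
\emph{Bessel's inequality} states that $\sum_i\langle G,b_i\rangle^2/\|b_i\|^2\le\|G\|^2$ for any vector $G$ and pairwise orthogonal nonzero vectors $b_i$. \emph{Ville's inequality}~\cite{ville39} states that a nonnegative supermartingale with $M_0=1$ satisfies $\Pr[\,\forall n: M_n\le1/\delta\,]\ge1-\delta$.

\section{Safe Model Predictive Control}

We first construct an event of probability at least $1-\delta$ on which the GP model is reliable. Everything after that is deterministic.

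\subsection{Confidence Intervals}
The idea is to treat the noise as additional coordinates of the unknown function. Measurements then become exact inner products, and GP regression becomes an orthogonal projection. Define
\begin{equation}\label{eq:beta}
\beta_n^\star=\sqrt{B_g^2+2\gamma_n+2\ln(1/\delta)}.
\end{equation}

\begin{lemma}\label{lem:conf}
There is an event $\mathcal E$ of probability at least $1-\delta$ on which
$|g(a)-\mu_n(a)|\le\beta_n^\star\sigma_n(a)$ for all $n\ge0$ and $a\in\D$.
\end{lemma}

\begin{proof}
\emph{Projection.} Enlarge $\mathcal H_k$ by orthonormal vectors $e_1,e_2,\dots$ that are orthogonal to $\mathcal H_k$. Fix an outcome and an integer $n$, and put
\[
\phi_i=k(\cdot,a_i)+\lambda e_i,\qquad G=g+\sum_{i=1}^n\frac{w_i}{\lambda}\,e_i .
\]
The vectors $\phi_1,\dots,\phi_n$ have Gram matrix $K_n+\lambda^2I$ and satisfy $\langle G,\phi_i\rangle=y_i$. For $m\le n$, let $r_m(a)$ be $k(\cdot,a)$ minus its projection onto the span of $\phi_1,\dots,\phi_m$. This projection has coefficients $(K_m+\lambda^2I)^{-1}k_m(a)$, so \eqref{eq:mu} and \eqref{eq:sigma} say that
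\begin{equation}\label{eq:res}
\langle G,r_m(a)\rangle=g(a)-\mu_m(a),\quad \|r_m(a)\|=\sigma_m(a).
\end{equation}
Since $e_i$ is orthogonal to $\mathcal H_k$ and to $\phi_1,\dots,\phi_{i-1}$, Gram--Schmidt orthogonalization turns $\phi_i$ into $b_i=r_{i-1}(a_i)+\lambda e_i$. With $\varepsilon_i=\mu_{i-1}(a_i)-g(a_i)$ and $s_i=\sigma_{i-1}(a_i)$, \eqref{eq:res} gives
\[
\langle G,b_i\rangle=w_i-\varepsilon_i,\qquad\|b_i\|^2=\lambda^2+s_i^2 .
\]
If $\sigma_n(a)=0$, then $g(a)=\mu_n(a)$ by \eqref{eq:res}. Otherwise, Bessel's inequality for $G$ and the orthogonal vectors $b_1,\dots,b_n,r_n(a)$ yields
\begin{equation}\label{eq:bessel}
\frac{(g(a)-\mu_n(a))^2}{\sigma_n^2(a)}\le B_g^2+\sum_{i=1}^n
\underbrace{\left[\frac{w_i^2}{\lambda^2}-\frac{(w_i-\varepsilon_i)^2}{\lambda^2+s_i^2}\right]}_{\Delta_i}.
\end{equation}
The right side does not depend on $a$.

\emph{Likelihood ratio.} Let $\Lambda_i$ be the density of $\Nor(\varepsilon_i,\lambda^2+s_i^2)$ divided by that of $\Nor(0,\lambda^2)$, both evaluated at $w_i$. The first law is the average of $\Nor(\xi,\lambda^2)$ over $\xi\sim\Nor(\varepsilon_i,s_i^2)$, so
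\begin{equation}\label{eq:lr}
\Lambda_i=\frac{\lambda}{\|b_i\|}\,e^{\Delta_i/2}
=\E_\xi\exp\Big(\frac{\xi w_i}{\lambda^2}-\frac{\xi^2}{2\lambda^2}\Big).
\end{equation}
As $\varepsilon_i$ and $s_i$ are $\F_{i-1}$-measurable, Tonelli's theorem and Assumption~\ref{ass:noise} with $\eta=\xi/\lambda^2$ give $\E[\Lambda_i\mid\F_{i-1}]\le1$. Thus $M_n=\Lambda_1\cdots\Lambda_n$ is a nonnegative supermartingale, and by Ville's inequality $\mathcal E=\{\forall n: M_n\le1/\delta\}$ has probability at least $1-\delta$.

Orthogonalization preserves Gram determinants, so $\prod_{i\le n}\|b_i\|^2=\det(K_n+\lambda^2I)$. On $\mathcal E$ we therefore have
\begin{align*}
\sum_{i=1}^n\Delta_i&=2\ln M_n+\ln\det(I+\lambda^{-2}K_n)\\
&\le2\ln(1/\delta)+2\gamma_n
\end{align*}
for all $n$. Inserting this in \eqref{eq:bessel} proves the claim.
\end{proof}

\subsection{Multi-step Ahead Predictions}
\textsc{SafeMPC} predicts by iterating the following map. Take an ellipsoid $R=E(p,Q)$ and a feedback law $\pi(x)=u+F(x-p)$. Let $\bar z=(p,u)$, let $A$ be the Jacobian of $x\mapsto h(x,\pi(x))$ at $p$, and let $l=\max_{x\in R}\|(x,\pi(x))-\bar z\|_2$. For a scaling $\beta_n$, set
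\begin{align}
d_j&=\tfrac12L_{\nabla h,j}\,l^2+L_g\,l+\beta_n\sigma_n(\bar z,j),\label{eq:d}\\
Q_d&=n_x\operatorname{diag}(d_1^2,\dots,d_{n_x}^2).\label{eq:Qd}
\end{align}
The next ellipsoid is $\tilde m_n(R,\pi)=E(p_+,Q_+)$, where
\begin{align*}
p_+&=h(\bar z)+\mu_n(\bar z),\\
Q_+&=(1+c^{-1})AQA\T+(1+c)Q_d,
\end{align*}
and $c>0$ is arbitrary. If one of $AQA\T$ and $Q_d$ vanishes, $Q_+$ is simply the other.

\begin{lemma}\label{lem:step}
Let $\beta_n\ge\beta_n^\star$ for all $n$. On $\mathcal E$, whenever $R\subseteq\X$ and $\pi(R)\subseteq\U$, we have $f(x,\pi(x))\in\tilde m_n(R,\pi)$ for all $x\in R$ and all $n$.
\end{lemma}

\begin{proof}
The points $z=(x,\pi(x))$ and $\bar z$ lie in the convex set $\X\times\U$, at distance at most $l$. We have $f(z)-p_+=A(x-p)+\rho$ with
\begin{align*}
\rho={}&[h(z)-h(\bar z)-A(x-p)]\\
&+[g(z)-g(\bar z)]+[g(\bar z)-\mu_n(\bar z)].
\end{align*}
Taylor's theorem, the Lipschitz bound and Lemma~\ref{lem:conf} bound the $j$th entries of the three brackets by the three terms of \eqref{eq:d}, so $|\rho_j|\le d_j$. Hence, for every $v$,
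\begin{align*}
v\T(f(z)-p_+)&\le\|A\T v\|_Q+\textstyle\sum_j|v_j|d_j\\
&\le\|v\|_{AQA\T}+\|v\|_{Q_d}\le\|v\|_{Q_+}.
\end{align*}
The three steps use \eqref{eq:ell}, Cauchy--Schwarz, and the inequality $2\alpha\alpha'\le\alpha^2/c+c\alpha'^2$. By \eqref{eq:ell}, $f(z)\in E(p_+,Q_+)$.
\end{proof}

\subsection{Safety Constraints}
Fix a horizon $T\ge1$. At time $t$, with $n$ measurements in the model, a sequence $\pi_0,\dots,\pi_{T-1}$ of such feedback laws is \emph{feasible} if the ellipsoids $R_0=\{x_t\}$ and $R_{i+1}=\tilde m_n(R_i,\pi_i)$ satisfy
\begin{equation}\label{eq:mpc}
\begin{aligned}
R_i&\subseteq\X,&&1\le i<T,\\
\pi_i(R_i)&\subseteq\U,&&0\le i<T,\\
R_T&\subseteq\Xs.
\end{aligned}
\end{equation}
In \cite{koller18} these inclusions are enforced face by face. For a face with outer normal $v$, one bounds $v\T p+\|v\|_Q$ for states and $v\T u+\|F\T v\|_Q$ for inputs, which suffices by \eqref{eq:ell}.

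\subsection{The SafeMPC Algorithm}
Algorithm~\ref{alg} restates the scheme. It adopts a new plan when it finds a feasible one, and otherwise continues with the stored plan followed by $\pis$.

\begin{algorithm}[t]
\caption{\textsc{SafeMPC} \cite{koller18}}\label{alg}
\begin{algorithmic}[1]
\State $\Pi\gets$ list of $T$ copies of $\pis$
\For{$t=0,1,\dots$}
\State optionally add measurements to the GP
\State try to minimize an objective $J_t$ subject to \eqref{eq:mpc}
\If{a feasible plan is found}
\State $\Pi\gets(\pi_0,\dots,\pi_{T-1})$
\Else
\State delete the first entry of $\Pi$ and append $\pis$
\EndIf
\State apply $u_t\gets$ first entry of $\Pi$, evaluated at $x_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm}
Let Assumptions~\ref{ass:rkhs}--\ref{ass:safe} hold, let $x_0\in\Xs$, and let $\beta_n\ge\beta_n^\star$ for all $n$. Then Algorithm~\ref{alg} makes \eqref{eq:system} $\delta$-safe, for any horizon, any objectives and any schedule of model updates.
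\end{theorem}

\begin{proof}
Fix an outcome in $\mathcal E$. By induction, it suffices to show that $x_0,\dots,x_t\in\X$ implies $u_t\in\U$ and $x_{t+1}\in\X$. If no plan has been found up to time $t$, only $\pis$ has acted and Assumption~\ref{ass:safe} gives the claim.

Otherwise, let $t_0\le t$ be the last time at which a plan was found. Consider the trajectory of \eqref{eq:system} that starts at $x_{t_0}$, follows this plan for $T$ steps and then follows $\pis$ forever. Since $R_0=\{x_{t_0}\}\subseteq\X$ and \eqref{eq:mpc} holds, Lemma~\ref{lem:step} applies to each step of the plan and places the $i$th state in $R_i$ for $i\le T$. The trajectory therefore obeys all constraints until it reaches $R_T\subseteq\Xs$, and by Assumption~\ref{ass:safe} it obeys them afterwards. The actual run coincides with it from time $t_0$ up to and including $u_t$ and $x_{t+1}$.
\end{proof}

The proof uses only feasibility of the adopted plans. It thus also covers the variant in \cite{koller18} that plans an additional performance trajectory, since that variant retains \eqref{eq:mpc}.

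\subsection{Discussion}

\paragraph{The original statement}
The scaling printed in \cite{koller18} is
\begin{equation}\label{eq:printed}
\beta_n^{\mathrm{pr}}=B_g+4\lambda\sqrt{\gamma_n+1+\ln(1/\delta)}.
\end{equation}
If $\lambda^2\ge1/8$, then $16\lambda^2\ge2$ and so $\beta_n^{\mathrm{pr}}\ge\beta_n^\star$. In this range Theorem~\ref{thm} contains the original theorem and permits narrower intervals. For each smaller $\lambda$ the statement with \eqref{eq:printed} is false (Proposition~\ref{prop}), whereas Theorem~\ref{thm} still applies.

The second correction concerns $Q_d$. The matrix printed in \cite{koller18} is $\sqrt{n_x}\operatorname{diag}(d_j)$. It lists the semi-axes of the intended ellipsoid, whose shape matrix is its square \eqref{eq:Qd}. In places, \cite{koller18} also takes $\beta$ from the next iteration or $\sigma$ from the previous one. This is harmless, because it can only enlarge $d_j$ and we use only $|\rho_j|\le d_j$.

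\paragraph{Other noise levels}
Suppose that the noise is $\nu$-sub-Gaussian while \eqref{eq:mu}--\eqref{eq:gamma} keep the parameter $\lambda$. Applying Lemma~\ref{lem:conf} to $(\lambda/\nu)g$ and $(\lambda/\nu)w_i$ shows that Theorem~\ref{thm} holds for
\[
\beta_n^2\ge B_g^2+2(\nu/\lambda)^2\big(\gamma_n+\ln(1/\delta)\big).
\]
In particular, $B_g+4\nu\sqrt{\gamma_n+1+\ln(1/\delta)}$ is valid for every $\nu>0$ when $\lambda\ge1$, which is the regime of \cite{chowdhury17}. The dependence on the ratio $\nu/\lambda$ is well known and cannot be avoided in general~\cite{abbasi12,hu26}.

\paragraph{Comparison with earlier proofs}
The self-normalized approach first proves a concentration inequality in Hilbert space, for example by a double mixture over random functions and sequences~\cite{chowdhury17} or by a limit of finite-dimensional bounds~\cite{whitehouse23}. It then splits the error into bias and noise, and relates each part to $\sigma_n$ through operator identities. The proof in \cite{flynn24} evaluates an $n$-dimensional Gaussian mixture, completes a square in $\mathcal H_k$, maximizes over the resulting ellipsoid, and checks that the terms quadratic in the data cancel. The derivation in \cite{kirschner25} is short, but it compares prior and posterior densities of a finite-dimensional parameter and treats kernels in a remark.

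We share Ville's inequality and the idea of mixing with these works. The other steps are replaced by \eqref{eq:bessel} and the scalar identity \eqref{eq:lr}. Neither depends on the dimension of $\mathcal H_k$ or on the invertibility of $K_n$.

\section{An Example}\label{sec:example}

We show on a scalar system that the two corrections are forced.

\begin{proposition}\label{prop}
Let $0<\lambda^2<1/8$. For every sufficiently small $\delta$, there is a system satisfying Assumptions~\ref{ass:rkhs}--\ref{ass:safe}, with $x_0\in\Xs$, that is not $\delta$-safe under Algorithm~\ref{alg} with an exact solver and the scaling \eqref{eq:printed}.
\end{proposition}

\begin{proof}
Take $n_x=n_u=T=1$, $h(x,u)=u$, $g=0$ and $B_g=1$. Let $k$ be a constant $\kappa$ so large that $\theta=\kappa/(\kappa+\lambda^2)>8\lambda^2$. Then $\gamma_n=\frac12\ln(1+n\kappa/\lambda^2)$ on any domain. The model holds one measurement at the origin, with noise $w_1=\lambda\zeta$ and $\zeta\sim\Nor(0,1)$. Hence $\mu_1\equiv\theta\lambda\zeta$ and $\sigma_1\equiv\sqrt\theta\lambda$.

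Let $\beta$ be the scaling in use, either $\beta_1^{\mathrm{pr}}$ or $\beta_2^{\mathrm{pr}}$, and let $d=\beta\sigma_1$, which is not random. Choose
\[
\X=\Xs=[-d,d],\qquad\U=[-2d,2d],
\]
with $\pis=0$ and $x_0=0$. The input $u$ gives $R_1=[u+\mu_1-d,\,u+\mu_1+d]$. If $d<|\mu_1|\le2d$, the unique feasible input is $u_0=-\mu_1$, and $x_1=-\mu_1\notin\X$.

Put $\tau=d/(\theta\lambda)=\beta/\sqrt\theta$. For small $\delta$ we have $\tau\ge1$, and the probability of this violation is
\[
\Pr[\tau<|\zeta|\le2\tau]\ge\frac{e^{-(\tau+1)^2/2}}{\sqrt{2\pi}}=\delta^{\,8\lambda^2/\theta+o(1)}
\]
as $\delta\to0$. Since $8\lambda^2/\theta<1$, it eventually exceeds $\delta$.
\end{proof}

The effect is visible at ordinary parameter values. For $\lambda=0.01$, $\kappa=1$ and $\delta=0.05$, we get $\beta\approx1.12$ and a violation probability of about $0.24$.

With the unsquared matrix in place of \eqref{eq:Qd}, the interval $R_1$ has half-width $\sqrt d$. Replacing $d$ by $\sqrt d$ in $\X$, $\Xs$, $\U$ and $\tau$ gives $\tau\to\infty$ and $\tau^2=o(\ln(1/\delta))$. The violation probability is then $\delta^{o(1)}$, so that reading fails for every $\lambda$.

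\section{Conclusion}
We gave a self-contained proof that \textsc{SafeMPC} is safe with high probability. Its statistical part consists of one orthogonal family and one product of scalar likelihood ratios. Its control part consists of one support function estimate and an inspection of the last adopted plan. Together with the example, the proof also determines exactly the noise levels at which the originally printed scaling guarantees safety.

\begin{thebibliography}{99}
\bibitem{koller18} T.~Koller, F.~Berkenkamp, M.~Turchetta, and A.~Krause, ``Learning-based model predictive control for safe exploration,'' in \emph{Proc. IEEE CDC}, 2018, arXiv:1803.08287.
\bibitem{berkenkamp17} F.~Berkenkamp, M.~Turchetta, A.~P. Schoellig, and A.~Krause, ``Safe model-based reinforcement learning with stability guarantees,'' in \emph{Proc. NIPS}, 2017.
\bibitem{koller19} T.~Koller, F.~Berkenkamp, M.~Turchetta, J.~Boedecker, and A.~Krause, ``Learning-based model predictive control for safe exploration and reinforcement learning,'' arXiv:1906.12189, 2019.
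\bibitem{jagdt26} J.~Jagdt, J.~Menn, S.~Trimpe, M.~N. Zeilinger, and A.~Scampicchio, ``Scalable Gaussian process regression via deterministic trigonometric features: Uniform bounds for safe model predictive control,'' arXiv:2608.16415, 2026.
\bibitem{wabersich18} K.~P. Wabersich and M.~N. Zeilinger, ``Linear model predictive safety certification for learning-based control,'' in \emph{Proc. IEEE CDC}, 2018.
\bibitem{bastani19} O.~Bastani, ``Safe reinforcement learning with nonlinear dynamics via model predictive shielding,'' arXiv:1905.10691, 2019.
\bibitem{kurzhanski97} A.~B. Kurzhanski and I.~V\'alyi, \emph{Ellipsoidal Calculus for Estimation and Control}. Birkh\"auser, 1997.
\bibitem{srinivas10} N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger, ``Gaussian process optimization in the bandit setting: No regret and experimental design,'' in \emph{Proc. ICML}, 2010, arXiv:0912.3995.
\bibitem{dani08} V.~Dani, T.~P. Hayes, and S.~M. Kakade, ``Stochastic linear optimization under bandit feedback,'' in \emph{Proc. COLT}, 2008.
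\bibitem{abbasi12} Y.~Abbasi-Yadkori, ``Online learning for linearly parametrized control problems,'' Ph.D. thesis, University of Alberta, 2012.
\bibitem{chowdhury17} S.~R. Chowdhury and A.~Gopalan, ``On kernelized multi-armed bandits,'' in \emph{Proc. ICML}, 2017, arXiv:1704.00445.
\bibitem{whitehouse23} J.~Whitehouse, Z.~S. Wu, and A.~Ramdas, ``On the sublinear regret of GP-UCB,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{flynn24} H.~Flynn and D.~Reeb, ``Tighter confidence bounds for sequential kernel regression,'' in \emph{Proc. AISTATS}, 2025, arXiv:2403.12732.
\bibitem{kirschner25} J.~Kirschner, A.~Krause, M.~Meziu, and M.~Mutn\'y, ``Confidence estimation via sequential likelihood mixing,'' arXiv:2502.14689, 2025.
\bibitem{neiswanger21} W.~Neiswanger and A.~Ramdas, ``Uncertainty quantification using martingales for misspecified Gaussian processes,'' in \emph{Proc. ALT}, 2021, arXiv:2006.07368.
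\bibitem{golomb59} M.~Golomb and H.~F. Weinberger, ``Optimal approximation and error bounds,'' in \emph{On Numerical Approximation}. University of Wisconsin Press, 1959.
\bibitem{lahr25} A.~Lahr, J.~K\"ohler, A.~Scampicchio, and M.~N. Zeilinger, ``Optimal kernel regression bounds under energy-bounded noise,'' arXiv:2505.22235, 2025.
\bibitem{kailath68} T.~Kailath, ``An innovations approach to least-squares estimation, Part I,'' \emph{IEEE Trans. Automatic Control}, vol.~13, 1968.
\bibitem{zhdanov13} F.~Zhdanov and Y.~Kalnishkan, ``An identity for kernel ridge regression,'' \emph{Theoretical Computer Science}, vol.~473, 2013, arXiv:1112.1390.
\bibitem{ville39} J.~Ville, \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\bibitem{hu26} H.~Hu and D.~Simchi-Levi, ``Tight sequential confidence intervals for online kernel regression,'' arXiv:2611.19772, 2026.
\end{thebibliography}

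\end{document}
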